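\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bv}{\bm{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

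\title[How Many Independent Samples Contain a DPP?]{How Many Independent Samples Contain\\ a Determinantal Point Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A projection Determinantal Point Process (DPP) with $m$ points can be extracted, with high probability, from $\O(m\log m)$ points drawn i.i.d.\ from its leverage scores. This bound is tight in the worst case. We determine the number of i.i.d.\ points needed for \emph{every} Hermitian kernel, projection or not, up to a factor $\O(\log\log m)$. The answer depends only on hole probabilities: essentially, the i.i.d.\ sample is large enough once each subset of the ground set is left empty either with polynomially small probability, or less often than under the DPP. The extraction runs in polynomial time. It follows that order $m\log m$ points are needed if and only if the DPP has an approximate stratum. For Fourier projection DPPs in dimension $d$ we obtain the exact order, $m(\log m)^{1/(d+1)}$. In particular, the eigenvalues of a random $m\times m$ unitary matrix can be found among $\Theta(m\sqrt{\log m})$ uniform points on the circle.
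\end{abstract}

\maketitle

Determinantal Point Processes and i.i.d.\ leverage score sampling are two standard ways of subsampling a dataset, and one would like to know how much is gained by using the first. Barthelm\'e, Tremblay and Amblard~\cite{BTA} compared them through \emph{thinning}: their accept-reject sampler extracts a projection DPP of size $m$ from $\O(m\log m)$ i.i.d.\ points. They showed that stratified sampling requires this many, and asked when a DPP should be preferred to the larger i.i.d.\ sample. A worst-case bound gives the same figure for all kernels. In this paper we give the figure for each kernel.

Let $\X$ be a DPP with $m$ points on average. Let $\delta\in[e^{-m},1/m]$ be the permitted probability of failure, and set $\ell=\log(1/\delta)$. Write $N^*(\delta)$ for the least number of i.i.d.\ leverage score samples that can be coupled so as to contain $\X$ with probability $1-\delta$. There is one obvious obstruction. If $\X$ rarely misses a set $T$, then the i.i.d.\ sample must rarely miss it too. The strength of this obstruction is measured by
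\begin{equation}
\label{eq:h}
h=\max_{T\neq\emptyset}\ \frac{\min\{-\log \P(\X\cap T=\emptyset),\ \ell\}}{\E|\X\cap T|},
\end{equation}
a number between $1$ and $\ell+1$. Our main result, Theorem~\ref{thm:main}, says that there is essentially no other obstruction. For a universal constant $C$,
\[
\frac{mh}{7}\ \leq\ N^*(\delta)\ \leq\ C\,mh\,\log\frac{6\ell}{h}.
\]
The size of the ground set plays no role, and nothing is assumed about the rank or geometry of the kernel. When $\delta$ is polynomially small in $m$, the two sides differ by a factor $\O(\log\log m)$. For $\delta=1/m$, three regimes stand out:
\begin{enumerate}
\item \emph{(approximate strata)} Order $m\log m$ points are needed exactly when some set holds $\O(1)$ points of $\X$ on average and is empty with polynomially small probability. The coupon collector example of~\cite{BTA} is in this sense the only one.
\item \emph{(spatial repulsion)} Fourier projection DPPs in dimension $d$ need $\Theta(m(\log m)^{1/(d+1)})$ points. Here our upper and lower bounds match up to constants.
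\item \emph{(incoherent kernels)} If the inclusion probabilities are at most $1/4$ and the normalised off-diagonal entries are at most $1/\log m$, then $\O(m\log\log m)$ points suffice.
\end{enumerate}

\emph{Organisation of the paper.} Section~\ref{sec:background} sets up notation and reviews earlier work. Section~\ref{sec:stages} builds the thinning algorithm and proves the main theorem. Section~\ref{sec:examples} treats the three regimes above. Section~\ref{sec:discussion} returns to the comparison between DPPs and i.i.d.\ sampling, and lists what remains open.

\section{Background and notation}
\label{sec:background}

\subsection{Discrete DPPs}

The standard facts recalled here can be found in~\cite{HKPV,KT}. The ground set is $\Omega=\{1,\ldots,n\}$. For a function $a$ on $\Omega$ we write $a(T)=\sum_{x\in T}a_x$. Submatrices are written $\bK_{T,U}$, with $\bK_T=\bK_{T,T}$, and a colon stands for all indices.

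\begin{definition}[DPP]
A kernel is a Hermitian matrix $\bK$ with $\bm 0\preceq\bK\preceq\bI$. We write $\X\sim DPP(\bK)$ if $\P(T\subseteq\X)=\det\bK_T$ for all $T\subseteq\Omega$.
\end{definition}

Equivalently, $\E\prod_{x\in\X}z_x=\det(\bI-\bK\diag(1-z))$ for all vectors $z$. Throughout, $\bK$ is the target kernel, $k_x=K_{xx}$ are its leverage scores, and $m=k(\Omega)$. We discard the items with $k_x=0$.

Our algorithm reveals $\X$ gradually. Give each point of $\X$ an independent exponential clock of rate $1$, and let $\X_s$ be the set of points whose clock has rung by time $s$.

\begin{lemma}
\label{lem:reveal}
Given $\X_s=A$, the set $\X\setminus\X_s$ is a DPP with kernel
\[
\bK^{s,A}=e^{-s}\bK'\big(\bI-(1-e^{-s})\bK'\big)^{-1}\preceq\bK,
\qquad \bK'=\bK-\bK_{:,A}\bK_A^{-1}\bK_{A,:},
\]
and $\X_{s+D}\setminus\X_s$ is a DPP with kernel $(1-e^{-D})\bK^{s,A}$.
\end{lemma}

\begin{proof}
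Given $A\subseteq\X$, we have $\X\setminus A\sim DPP(\bK')$. Conditioning further on $\X_s=A$ reweights this law by $e^{-s|\X\setminus A|}$. Replacing $z$ with $e^{-s}z$ in the generating function and normalising gives $\bK^{s,A}$. Comparing eigenvalues gives $\bK^{s,A}\preceq\bK'\preceq\bK$. Finally, each remaining clock rings by time $s+D$ independently with probability $1-e^{-D}$.
\end{proof}

A DPP whose kernel has norm less than $1$ is an L-ensemble: $\P(\X=A)\propto\det\bL_A$ with $\bL\succeq\bm 0$. This class is closed under restriction to a subset, under conditioning on $\X\cap U$, and under reweighting by $w^{\one\{x\in\X\}}$ for $w\geq0$. For disjoint $T,U$, and for $A\subseteq U$ of positive probability, an L-ensemble satisfies
\begin{equation}
\label{eq:negdep}
\P(\X\cap T=\emptyset\mid \X\cap U=A)\ \geq\ \P(\X\cap T=\emptyset\mid \X\cap U=\emptyset).
\end{equation}
Indeed, the conditional L-matrix is $\bL_{U^c}$ on the right, and a Schur complement $\preceq\bL_{U^c}$ on the left. The probability of missing $T$ is $\det((\bI+\bL)^{-1})_T$, which is decreasing in $\bL$.

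\subsection{Hole probabilities}

For a kernel $\bB$, set
\[
f_{\bB}(T)=-\log\det(\bI-\bB_T),
\]
so that $DPP(\bB)$ misses $T$ with probability $e^{-f_{\bB}(T)}$. This function is increasing in $\bB$, and increasing and supermodular in $T$. It satisfies $f_{\bB}(T)\geq\tr\bB_T$.

Write the eigenvalues of $\bK_T$ as $1-e^{-\tau_i(T)}$, with $\tau_1(T)\geq\tau_2(T)\geq\cdots$ in $[0,\infty]$, padded with zeros. We call the $\tau_i(T)$ the \emph{depths} of $T$. Their sum is $f_{\bK}(T)$. Since $u\leq(1+u)(1-e^{-u})$ for $u\geq 0$,
\begin{equation}
\label{eq:depths}
\sum_i\min\{u,\tau_i(T)\}\leq(1+u)\,k(T).
\end{equation}
In particular $f_{\bK}(T)\leq(1+\tau_1(T))k(T)$, and $f_{\bK}(T)\leq2k(T)$ when $\|\bK_T\|\leq1/2$. Eq.~\eqref{eq:h} reads $h=\max_T\min\{f_{\bK}(T),\ell\}/k(T)$. For $\ell\geq1$, singletons give $h\geq1$, and Eq.~\eqref{eq:depths} gives $h\leq\ell+1$.

Suppose that $\|\bB\|<1$. For disjoint $T,U$, write $f_{\bB}(T\mid U)=f_{\bB}(T\cup U)-f_{\bB}(U)$. For $T\subseteq S$, Jacobi's formula for complementary minors gives
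\begin{equation}
\label{eq:jacobi}
f_{\bB}(T\mid S\setminus T)=\log\det\big((\bI-\bB_S)^{-1}\big)_T,
\end{equation}
which is again increasing in $\bB$. With $\kappa=\|(\bI-\bB_S)^{-1}\|$, we have
\begin{equation}
\label{eq:kappa}
\big((\bI-\bB_S)^{-1}\big)_T\preceq\bI+\kappa\bB_T,
\qquad
\kappa\leq\min\Big\{e^{f_{\bB}(S)},\ \frac1{1-\|\bB\|}\Big\}.
\end{equation}

\subsection{Thinning}

\begin{definition}
Let $\Y_N$ consist of $N$ i.i.d.\ draws from the distribution $k/m$. We denote by $N^*(\delta)$ the least $N$ for which there is a coupling of $\Y_N$ and $\X\sim DPP(\bK)$ with $\P(\X\not\subseteq\Y_N)\leq\delta$.
\end{definition}

A \emph{thinning algorithm} realises such a coupling. It receives the independent sample and returns a set with law exactly $DPP(\bK)$. It \emph{fails} if that set is not contained in the sample. We shall mostly work with \emph{Poisson samples}: a Poisson sample of intensity $\lambda$ holds each item $x$ an independent $\mathrm{Poisson}(\lambda_x)$ number of times. Running times count operations on real numbers, including elementary functions and random draws.

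\subsection{State-of-the-art}

Rejection from independent proposals underlies the usual sampler for continuous DPPs~\cite{LMR,LR}. In the discrete setting, intermediate i.i.d.\ samples of size $\O(m^2)$ were used in~\cite{Der19,DCV}. The bound $\O(m\log m)$ for projection DPPs comes from the sampler of~\cite{DCMW,BTA}. More precisely, \cite{BTA} proves $N^*(\delta)\leq\lceil2m\log m+3m\log(1/\delta)\rceil$, together with a lower bound of order $m\log m$ for stratified sampling. The number of proposals made by that sampler has the same law for all projection kernels of rank $m$, so it cannot benefit from an easy instance. The domain sparsification of Anari, Liu and Vuong~\cite{ALV} also works with nearly $m$ random items at a time, but inside a Markov chain that runs for polylogarithmically many rounds.

A second line of work concerns thinning that never fails, that is, stochastic domination. Lyons and Steif~\cite{LS} found the best Bernoulli process dominating a stationary DPP on $\mathbb Z^d$. Georgii and Yoo~\cite{GY} proved Poisson domination for kernels of norm less than $1$. Launay, Galerne and Desolneux~\cite{LGD} sample a DPP by thinning a Bernoulli process, item by item. A Poisson sample can be empty, however, so it never dominates a projection DPP. For such processes one has to allow failure, and control all the ways in which it can happen. We do not know of an earlier bound on $N^*$ that is nearly tight for each kernel, or of an earlier determination of its order for Fourier DPPs.

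\section{Thinning in stages}
\label{sec:stages}

We reveal $\X$ over time intervals of geometrically increasing length, and extract each increment from a fresh Poisson sample. Section~\ref{sec:hall} gives a condition under which one increment can be extracted without error. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:core}, the main part of the proof, shows that the condition holds at each stage with high probability. Section~\ref{sec:count} counts the samples.

\subsection{Exact thinning under Hall's condition}
\label{sec:hall}

A kernel $\bR$ and a finite intensity $\lambda$ satisfy \emph{Hall's condition} if $f_{\bR}(T)\leq\lambda(T)$ for all $T\subseteq\Omega$. The proof of the following auxiliary lemma is modelled on the Halmos--Vaughan proof of the marriage theorem~\cite{HV}.

\begin{lemma}
\label{lem:hall}
Under Hall's condition, a Poisson sample of intensity $\lambda$ can be thinned to $DPP(\bR)$ without failure, in time polynomial in $n$.
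\end{lemma}

\begin{proof}
The condition forces $\|\bR\|<1$, so $\X\sim DPP(\bR)$ is an L-ensemble. We use induction on $n$, the case $n=0$ being trivial. Call $U$ \emph{tight} if $f_{\bR}(U)=\lambda(U)$.

Suppose first that a nonempty $U\neq\Omega$ is tight. By induction, we extract $\X\cap U$ from the Poisson sample on $U$. By Eq.~\eqref{eq:negdep}, conditionally on the result, $\X$ misses any $T\subseteq U^c$ with probability at least $e^{-f_{\bR}(T\cup U)+f_{\bR}(U)}\geq e^{-\lambda(T)}$. Induction then applies on $U^c$.

In general, fix an item $x$. For $w\in[0,1]$, let $F_w$ be the event that $x\in\X$ and that an independent uniform variable on $[0,1]$ exceeds $w$. Then $\P(F_w)=1-e^{-a}$ for some $a\leq f_{\bR}(\{x\})\leq\lambda_x$. Split the Poisson count at $x$ into independent parts of means $a$ and $\lambda_x-a$, and identify $F_w$ with the event that the first part is nonzero.

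On $F_w$ we output $x$. By Eq.~\eqref{eq:negdep}, conditioning on $x\in\X$ can only increase hole probabilities in $\Omega\setminus\{x\}$, so induction applies there.

On $F_w^c$ the conditional law is an L-ensemble, and the unused intensity is $\lambda-a\one_{\{x\}}$. Hall's inequalities hold for this pair whenever $x\in T$, because both sides have dropped by $a$. For $x\notin T$ they read
\[
g_w(T):=-\log\P(\X\cap T=\emptyset\mid F_w^c)-\lambda(T)\leq0,
\]
and they hold at $w=1$. Choose the least $w$ for which they all hold. If $w=0$, then $x\notin\X$ on $F_w^c$ and induction applies. Otherwise, by continuity, some nonempty $U\not\ni x$ is tight, and we are in the first case.

The recursion makes $\O(n)$ calls, so it remains to compute $w$. The function $g_w$ is supermodular, and can be maximised in strongly polynomial time~\cite{IFF}. By Eq.~\eqref{eq:negdep}, its increments $g_w(T)-g_w(T')$, for $T'\subseteq T$, are nonincreasing in $w$. Start from $w=0$ and $U=\Omega\setminus\{x\}$. While $g_w$ has a positive maximum over subsets of $U$, replace $U$ by a maximiser and raise $w$ until $g_w(U)=0$. This last step amounts to solving a linear equation in $w$. Supermodularity and monotonicity of the increments maintain $g_w(T)\leq g_w(T\cap U)$ for all $T\not\ni x$, so the final $w$ is the desired one. Since $U$ shrinks strictly after the first round, there are at most $n$ rounds.
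\end{proof}

\subsection{The algorithm}
\label{sec:algo}

Fix $\ell\geq\max\{3,\log m\}$ and a starting time $s_0\geq390\log\ell$. Set
\[
D_i=s_i/130,\qquad s_{i+1}=s_i+D_i,
\]
and let $r$ be the first index with $s_r\geq4\ell$. The initial set $\X_{s_0}$ has kernel $(1-e^{-s_0})\bK$. This kernel satisfies Hall's condition with intensity $s_0k$, since $-\log(1-(1-e^{-s_0})u)\leq s_0u$ on $[0,1]$ by convexity. The later increments are handled as in Alg.~\ref{alg:thin}, where \textsc{Thin} is the procedure of Lemma~\ref{lem:hall}.

\begin{algorithm}[ht]
\caption{Thinning independent samples to $\X\sim DPP(\bK)$}
\label{alg:thin}
\KwIn{independent Poisson samples $\Y^{\mathrm{init}},\Y^{(0)},\ldots,\Y^{(r-1)}$, of intensities $s_0k,\lambda^{(0)},\ldots,\lambda^{(r-1)}$}
$A\gets\textsc{Thin}\big((1-e^{-s_0})\bK,\Y^{\mathrm{init}}\big)$\;
\For{$i=0,\ldots,r-1$}{
  $\bR\gets(1-e^{-D_i})\bK^{s_i,A}$\;
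  \eIf{$\bR$ and $\lambda^{(i)}$ satisfy Hall's condition}
  {add $\textsc{Thin}(\bR,\Y^{(i)})$ to $A$\;}
  {add to $A$ a sample of $DPP(\bR)$, drawn by any exact method\;}
}
Add to $A$ a sample of $DPP(\bK^{s_r,A})$, drawn by any exact method\;
\Return{$A$}
\end{algorithm}

By Lemma~\ref{lem:reveal}, the output has law exactly $DPP(\bK)$. Testing Hall's condition is a supermodular maximisation, so each stage takes polynomial time. The question is how small the intensities can be.

\begin{definition}
Let $D\geq3$, and let $j$ be an integer with $1\leq j\leq e^D$. An intensity $\lambda$ is $(D,j)$-admissible if
\begin{enumerate}
\item[(a)] $k_x\leq\lambda_x/10$ for all $x$;
\item[(b)] $f_{\bK}(T)\leq\lambda(T)/10$ for all $T$ with $\lambda(T)\leq D$;
\item[(c)] $\sum_{i\leq j}\min\{D,\tau_i(T)\}\leq\lambda(T)/10$ for all $T$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:stage}
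Let $\lambda$ be $(D,j)$-admissible. Let $\bR$ be a random kernel such that $\bR\preceq(1-e^{-D})\bK$ and
\begin{equation}
\label{eq:sparse}
\E\det\bR_T\leq e^{-130D|T|}\prod_{x\in T}k_x\qquad\text{for all }T\subseteq\Omega.
\end{equation}
Then $\bR$ and $\lambda$ violate Hall's condition with probability at most $m\,e^{1-jD}$.
\end{proposition}

\subsection{Hall's condition holds at each stage}
\label{sec:core}

We now prove Proposition~\ref{prop:stage}. Conditions (b) and (c) only constrain sets of small mass, whereas Hall's condition concerns all sets. As $f_{\bR}$ is supermodular, many harmless small sets could combine into a large violating one, and there are too many candidates for a union bound. We show instead that every violation is detected, with a probability that is not too small, by a random test function whose law does not depend on $\bR$. These functions play the role of the containers of~\cite{BMS,ST}.

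In this subsection $\lambda$ is $(D,j)$-admissible, and
\[
\bB=(1-e^{-D})\bK,\qquad f=f_{\bB}\leq f_{\bK}.
\]

\subsubsection{An envelope for the conditional kernels}

For $U\subseteq\Omega$, let
\[
\bB^U=\bB+\bB_{:,U}(\bI-\bB_U)^{-1}\bB_{U,:}.
\]
On $U^c$, this is the kernel of $DPP(\bB)$ conditioned to miss $U$. The next lemma dominates all these kernels by a single matrix with summable rows. Its proof uses the fact that expectation commutes with the determinant and adjugate of a sum of rank-one matrices with independent Poisson weights, a device we take from~\cite{Der19,DLM}.

\begin{lemma}
\label{lem:envelope}
There is a symmetric matrix $(W_{xy})$ with nonnegative entries such that, for all $x,y$ and $U$,
\[
\sum_zW_{xz}\leq2k_x,\qquad |B^U_{xy}|^2\leq e^{4f(U)}W_{xy}.
\]
\end{lemma}

\begin{proof}
Let $\bv_x$ be the columns of $\bB^{1/2}$. Put $b_x=\|\bv_x\|^2\leq k_x$ and $\bM_U=\sum_{z\in U}\bv_z\bv_z^*$. Then $\bM_\Omega=\bB$ and $\det(\bI-\bM_U)=e^{-f(U)}$. Woodbury's identity gives $B^U_{xy}=\bv_x^*(\bI-\bM_U)^{-1}\bv_y$. Take independent $\xi_z\sim\mathrm{Poisson}(b_z)$ and set
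\[
\bG=\bI-\bB+\sum_z\frac{\xi_z}{b_z}\bv_z\bv_z^*\succ\bm0,
\qquad
W_{xy}=\big(\E|\bv_x^*\adj(\bG)\bv_y|\big)^2.
\]
Both $\det\bG$ and $\adj\bG$ are affine in each $\xi_z$. Their expectations are therefore obtained by replacing each $\xi_z$ by its mean. Thus $\E\adj\bG=\bI$, and
\[
\E\big[\one\{\xi(U)=0\}\,\bv_x^*\adj(\bG)\bv_y\big]
=e^{-b(U)}\bv_x^*\adj(\bI-\bM_U)\bv_y=e^{-b(U)-f(U)}B^U_{xy}.
\]
Since $b(U)\leq f(U)$, the second claim follows.

For the first claim, let $\bG_y=\bG+\bv_y\bv_y^*/b_y$. Then $\adj(\bG_y)\bv_y=\adj(\bG)\bv_y$ and $\E\det\bG_y=2$. By Cauchy--Schwarz, and then by the Poisson identity $b_y\E F(\xi_y+1)=\E[\xi_yF(\xi_y)]$,
\[
W_{xy}\leq2\,\E\big[\det(\bG_y)\,|\bv_x^*\bG_y^{-1}\bv_y|^2\big]
=2\,\E\Big[\det(\bG)\,\frac{\xi_y}{b_y}\,|\bv_x^*\bG^{-1}\bv_y|^2\Big].
\]
Sum over $y$ and use $\sum_y(\xi_y/b_y)\bv_y\bv_y^*\preceq\bG$. This gives $\sum_yW_{xy}\leq2\,\E[\bv_x^*\adj(\bG)\bv_x]=2b_x$.
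\end{proof}

For nonnegative functions on $\Omega$, write $\langle g,g'\rangle=\sum_zk_zg(z)g'(z)$ and $\|g\|_1=\langle g,1\rangle$. Define
\[
(\mathsf Wg)(z)=\frac1{k_z}\sum_yW_{zy}\,g(y),\qquad \mathsf H=\sum_{i\geq0}(\mathsf W/4)^i.
\]
The series converges because $\|\mathsf Wg\|_1\leq2\|g\|_1$. The operator $\mathsf H$ is monotone and self-adjoint for $\langle\cdot,\cdot\rangle$. For $g\geq0$,
\[
\mathsf Hg\geq g,\qquad\|\mathsf Hg\|_1\leq2\|g\|_1,\qquad\mathsf W\mathsf Hg\leq4\mathsf Hg.
\]
The level sets of $\mathsf Hg$ serve as neighbourhoods, in the following sense.

\begin{lemma}
\label{lem:screen}
Let $q=\mathsf Hg$ with $g\geq0$, and let $T\subseteq U\subseteq V$. Suppose that $q\geq t>0$ on $T$. With $\kappa=\min\{e^D,e^{f(V)}\}$,
\[
f(T\mid V\setminus T)\leq f(T\mid U\setminus T)+\frac4t\,\kappa^2e^{4f(U\setminus T)}\sum_{z\in V\setminus U}k_zq(z).
\]
\end{lemma}

\begin{proof}
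Let $Z=V\setminus U$, and let $\bA=(\bI-\bB^{U\setminus T})_{T\cup Z}$. This is the Schur complement of the block $U\setminus T$ in $\bI-\bB_V$, so $\bA\succeq\kappa^{-1}\bI$. Put $\bm\Delta=\bA_{T,Z}\bA_Z^{-1}\bA_{Z,T}$. Then also $\bA_T-\bm\Delta\succeq\kappa^{-1}\bI$, and
\begin{align*}
f(T\mid V\setminus T)-f(T\mid U\setminus T)
&=\log\det\bA_T-\log\det(\bA_T-\bm\Delta)\\
&\leq\kappa\tr\bm\Delta\leq\kappa^2\sum_{y\in T,\,z\in Z}|A_{yz}|^2.
\end{align*}
Conclude with Lemma~\ref{lem:envelope} and $\sum_{y\in T}W_{zy}\leq k_z(\mathsf Wq)(z)/t\leq4k_zq(z)/t$.
\end{proof}

\subsubsection{A violating set is heavy around each of its items}

Call a nonempty set $S$ \emph{critical} if
\[
\lambda(T)\leq f(T\mid S\setminus T)\qquad\text{for all }T\subseteq S.
\]
For $x\in\Omega$, define
\[
p_x=\mathsf H(\one_{\{x\}}/k_x),\qquad\phi_x=\min\{1,e^{6D}p_x\}.
\]
Then $\|\phi_x\|_1\leq2e^{6D}$, and $\langle g,p_x\rangle=(\mathsf Hg)(x)$ for all $g$.

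\begin{lemma}
\label{lem:mass}
If $S$ is critical and $x\in S$, then $\sum_{z\in S}\lambda_z\phi_x(z)>D$.
\end{lemma}

\begin{proof}
Suppose not. Define thresholds $t_i$, sets $T_i=\{z\in S:p_x(z)\geq t_i\}$ and masses $\mu_i=\lambda(T_i)$ recursively by
\[
t_0=e^{-6D},\qquad t_1=e^{-3D},\qquad t_{i+1}=t_ie^{\mu_{i-1}}\quad(i\geq1).
\]
The sets $T_i$ decrease and $\mu_0\leq D$. By (a) and (b), both $k(T_i)$ and $f(T_i)$ are at most $\mu_i/10$. We claim that whenever $T\subseteq T_i$ and $p_x\geq t>0$ on $T$,
\begin{equation}
\label{eq:claim}
\lambda(T)\leq f(T\mid T_i\setminus T)+t_{i+1}/t.
\end{equation}

For $i=0$, use criticality and Lemma~\ref{lem:screen} with $V=S$ and $U=T_0$. On $S\setminus T_0$ we have $p_x=t_0\phi_x$, so $\sum_{S\setminus T_0}k_zp_x(z)\leq t_0D/10$. The error term is therefore at most $0.4De^{2.4D}t_0/t\leq t_1/t$.

To pass from $i-1$ to $i$, use Lemma~\ref{lem:screen} with $V=T_{i-1}$ and $U=T_i$. Now $\sum_{V\setminus U}k_zp_x(z)\leq t_i\mu_{i-1}/10$. The total error is at most
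\[
\frac{t_i}t\big(1+0.4\mu_{i-1}e^{0.6\mu_{i-1}}\big)\leq\frac{t_i}te^{\mu_{i-1}}=\frac{t_{i+1}}t.
\]
This proves Eq.~\eqref{eq:claim}.

Taking $T=T_{i+1}$ and $t=t_{i+1}$ gives $\mu_{i+1}\leq f(T_i)+1\leq\mu_i/10+1$. Hence $\mu_{i+1}\leq0.6\mu_i$ as long as $\mu_i>2$. Let $i$ be the first index with $\mu_i\leq2$. Then $\sum_{l<i}\mu_l\leq2.5D$, and so
\[
t_i\leq t_{i+1}=t_1\exp\Big(\sum_{l<i}\mu_l\Big)\leq1.
\]
Since $p_x(x)\geq1/k_x\geq1$, we have $x\in T_i$. Apply Eq.~\eqref{eq:claim} with $T=\{x\}$ and $t=1/k_x$, followed by Eqs.~\eqref{eq:jacobi} and~\eqref{eq:kappa}:
\[
\lambda_x\leq e^{f(T_i)}k_x+k_x\leq(e^{0.2}+1)k_x.
\]
This contradicts (a).
\end{proof}

\subsubsection{A random test function}

For $\psi:\Omega\to[0,1]$, let
\[
\Lambda_{\bR}(\psi)=\log\det\big(\bI+e^{3D}\bR^{1/2}\diag(\psi)\bR^{1/2}\big).
\]
This is increasing and concave in $\psi$, and $\Lambda_{\bR}(\one_T)=\log\det(\bI+e^{3D}\bR_T)$.

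\begin{lemma}
\label{lem:container}
There is a random function $\psi:\Omega\to[0,1]$, with $\|\psi\|_1\leq e^{15D}$ and with a law depending only on $\bK$, $D$ and $j$, that has the following property. For every fixed kernel $\bR\preceq\bB$ violating Hall's condition with $\lambda$,
\[
\P\big(\Lambda_{\bR}(\psi)\geq jD\big)\geq e^{-36jD}/m.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Draw $x_1$ from $k/m$. Given $x_1,\ldots,x_i$, set
\[
g_i=1-\prod_{l\leq i}(1-\phi_{x_l}),\qquad q_i=\mathsf Hg_i,\qquad\psi_i=\min\{1,e^{7D}q_i\},
\]
and draw $x_{i+1}=z$ with probability $k_zq_i(z)/\|q_i\|_1$. Note that $g_i\leq\psi_i\leq\psi_{i+1}$ and $\|q_i\|_1\leq4ie^{6D}$. Let $\psi=\psi_{2j}$. Then $\|\psi\|_1\leq8je^{13D}\leq e^{15D}$.

\medskip
\emph{Step 2: a minimal violating set.} Fix $\bR$, and let $S$ be inclusion-minimal with $f_{\bR}(S)>\lambda(S)$. For $T\subseteq S$, minimality and Eqs.~\eqref{eq:jacobi} and~\eqref{eq:kappa} give
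\begin{equation}
\label{eq:minimal}
\lambda(T)\leq f_{\bR}(T\mid S\setminus T)\leq\min\big\{f(T\mid S\setminus T),\ \log\det(\bI+e^D\bR_T)\big\}.
\end{equation}
In particular $S$ is critical, and $\lambda_z\leq e^Dk_z$ for $z\in S$. Moreover, for any $g:\Omega\to[0,1]$, concavity gives
\begin{equation}
\label{eq:thin}
\sum_{z\in S}\lambda_zg(z)=\int_0^1\lambda(S\cap\{g>t\})\,dt\leq\int_0^1\Lambda_{\bR}(\one_{\{g>t\}})\,dt\leq\Lambda_{\bR}(g).
\end{equation}

We also claim that, for $T\subseteq S$,
\begin{equation}
\label{eq:leak}
\Lambda_{\bR}(\one_T)<jD\quad\Longrightarrow\quad0.9\,\lambda(T)\leq1+f(T\mid S\setminus T)-f(T).
\end{equation}
To see this, consider the three matrices
\[
\big((\bI-\bB_S)^{-1}\big)_T,\qquad(\bI-\bB_T)^{-1},\qquad\big((\bI-\bR_S)^{-1}\big)_T.
\]
Let $\alpha_i$, $\beta_i$, $\gamma_i$ be the logarithms of their respective eigenvalues, and let $\rho_i$ be the eigenvalues of $\bR_T$, all in decreasing order. The first matrix dominates the other two, so $\alpha_i\geq\beta_i$ and $\alpha_i\geq\gamma_i$. Also $\beta_i\leq\min\{D,\tau_i(T)\}$. By (c),
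\[
\sum_{i\leq j}\gamma_i\leq\sum_{i\leq j}\beta_i+\sum_i(\alpha_i-\beta_i)\leq\frac{\lambda(T)}{10}+f(T\mid S\setminus T)-f(T).
\]
If $\Lambda_{\bR}(\one_T)<jD$, then $\rho_i\leq e^{-2D}$ for $i>j$. By Eq.~\eqref{eq:kappa}, $\gamma_i\leq e^D\rho_i$. Since $\log(1+u)\geq uDe^{-D}$ on $[0,e^D]$,
\[
\sum_{i>j}\gamma_i\leq\frac{e^{-D}}D\sum_{i>j}\log(1+e^{3D}\rho_i)\leq je^{-D}\leq1.
\]
As $\lambda(T)\leq\sum_i\gamma_i$ by Eq.~\eqref{eq:minimal}, this proves Eq.~\eqref{eq:leak}.

\medskip
\emph{Step 3: growth.} Let $\Phi_i=\sum_{z\in S}\lambda_zg_i(z)$. Say that step $i$ is \emph{good} if $\Lambda_{\bR}(\psi_i)\geq jD$ or $\Phi_i\geq(i+1)D/2$. By Lemma~\ref{lem:mass}, step $1$ is good when $x_1\in S$, and $\lambda(S)>D$. So step $1$ is good with probability at least $k(S)/m\geq e^{-D}/m$.

Suppose that step $i<2j$ is good. If $\Lambda_{\bR}(\psi_i)\geq jD$, then step $i+1$ is good too. Otherwise $\Phi_i\geq(i+1)D/2\geq3$, and we set
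\[
T=\{z\in S:q_i(z)\geq e^{-7D}\},\qquad w=\sum_{z\in S\setminus T}k_zq_i(z).
\]
Since $\one_T\leq\psi_i$, Eq.~\eqref{eq:leak} applies. Together with Lemma~\ref{lem:screen} for $U=T$ and $V=S$, it yields $0.9\lambda(T)\leq1+4e^{9D}w$. On the other hand, $g_i\leq q_i$ gives $3\leq\Phi_i\leq\lambda(T)+e^Dw$. These two inequalities imply $w\geq e^{-9D}/3$. Therefore
\[
\P(x_{i+1}\in S\setminus T\mid x_1,\ldots,x_i)=\frac w{\|q_i\|_1}\geq\frac{e^{-15D}}{24j}\geq e^{-18D}.
\]
When $x_{i+1}\in S\setminus T$, Lemma~\ref{lem:mass} gives
\begin{align*}
\Phi_{i+1}-\Phi_i&=\sum_{z\in S}\lambda_z\big(1-g_i(z)\big)\phi_{x_{i+1}}(z)\\
&\geq D-e^{7D}\langle g_i,p_{x_{i+1}}\rangle=D-e^{7D}q_i(x_{i+1})\geq D-1\geq D/2,
\end{align*}
so step $i+1$ is good.

Step $2j$ is thus good with probability at least $e^{-D-18D(2j-1)}/m\geq e^{-36jD}/m$. In that case $\Lambda_{\bR}(\psi)\geq jD$, either directly or because $\Lambda_{\bR}(\psi)\geq\Phi_{2j}$ by Eq.~\eqref{eq:thin}.
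\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage}]
Draw $\psi$ independently of $\bR$. By convexity, $(1+e^{3D}u)^{37}\leq1+e^{112D}u$ for $u\in[0,1]$. Apply this to the eigenvalues of $\bR^{1/2}\diag(\psi)\bR^{1/2}$, expand in principal minors, and use Eq.~\eqref{eq:sparse}:
\begin{align*}
\E\big[e^{37\Lambda_{\bR}(\psi)}\mid\psi\big]
&\leq\sum_{T\subseteq\Omega}e^{112D|T|}\,\E[\det\bR_T]\prod_{x\in T}\psi(x)\\
&\leq\exp\big(e^{-18D}\|\psi\|_1\big)\leq e.
\end{align*}
If Hall's condition fails with probability $\varepsilon$, Lemma~\ref{lem:container} gives $\E\,e^{37\Lambda_{\bR}(\psi)}\geq\varepsilon e^{jD}/m$. Hence $\varepsilon\leq me^{1-jD}$.
\end{proof}

\subsection{Counting the samples}
\label{sec:count}

We return to Alg.~\ref{alg:thin}. For $i<r$ we have $3\leq3\log\ell\leq D_i\leq\ell$, and so $r\leq4\ell/3$. Let $j_i=\lceil4\ell/D_i\rceil$. Then $4\ell\leq j_iD_i\leq5\ell$ and $j_i\leq\ell^3\leq e^{D_i}$.

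\begin{proposition}
\label{prop:total}
If $\lambda^{(i)}$ is $(D_i,j_i)$-admissible for every $i<r$, then Alg.~\ref{alg:thin} fails with probability at most $e^{-2\ell}$. If moreover $\lambda^{(i)}=c_ik$, then
\[
N^*(e^{-\ell})\leq\lceil2\nu+2\ell\rceil,\qquad\text{where }\nu=m\Big(s_0+\sum_{i<r}c_i\Big).
\]
\end{proposition}

\begin{proof}
At the start of stage $i$, the set $A$ is distributed as $\X_{s_i}$. By Lemma~\ref{lem:reveal}, $\bR\preceq(1-e^{-D_i})\bK$ and
\[
\E\det\bR_T=\P(T\subseteq\X_{s_{i+1}}\setminus\X_{s_i})\leq e^{-s_i|T|}\det\bK_T.
\]
Hadamard's inequality then gives Eq.~\eqref{eq:sparse}. By Proposition~\ref{prop:stage}, each test fails with probability at most $me^{1-4\ell}$. The final draw is nonempty with probability at most $me^{-4\ell}$. As $m\leq e^\ell$, the total is at most $(4\ell+1)e^{-3\ell}\leq e^{-2\ell}$.

When all intensities are multiples of $k$, we obtain the inputs by distributing a $\mathrm{Poisson}(\nu)$ number of i.i.d.\ points at random among the stages. This number exceeds $2\nu+2\ell$ with probability at most $e^{(e-1)\nu-2\nu-2\ell}\leq e^{-2\ell}$. In that event the algorithm draws the missing points itself. The overall probability of failure is at most $2e^{-2\ell}\leq e^{-\ell}$.
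\end{proof}

We can now state and prove the main result.

\begin{theorem}
\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $\bK$ be any kernel of trace $m$, let $\max\{3,\log m\}\leq\ell\leq m$, and let $\delta=e^{-\ell}$. With
\[
h=\max_{T\neq\emptyset}\frac{\min\{-\log\det(\bI-\bK_T),\ \ell\}}{\tr\bK_T},
\]
we have
\[
\frac{mh}7\leq N^*(\delta)\leq C\,mh\log\frac{6\ell}h.
\]
The upper bound is achieved by a thinning algorithm running in polynomial time.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We check that $\lambda=50hk$ is $(D_i,j_i)$-admissible at every stage. Condition (a) holds because $h\geq1$. If $\lambda(T)\leq D_i\leq\ell$, then $hk(T)<\ell$, so $f_{\bK}(T)\leq hk(T)$ by the definition of $h$. This gives (b). The sum in (c) is at most $\min\{f_{\bK}(T),5\ell\}\leq5hk(T)$.

Take $s_0=\max\{h,390\log\ell\}$. Then $r\leq1+131\log(4\ell/h)$. On the range $1\leq h\leq\ell+1$, the function $h\log(6\ell/h)$ is increasing, and it is at least $\max\{h,\log\ell\}$. Hence $s_0+50hr=\O(h\log(6\ell/h))$. Since $\ell\leq m$, Proposition~\ref{prop:total} gives the bound.

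The argument works with any number in $[h,\ell+1]$ in place of $h$. The algorithm therefore need not compute $h$: it can use the largest value that its sample size allows.

\emph{Lower bound.} Suppose that $N$ points suffice. The size of $\X$ has mean $m\geq3$ and variance at most $m$. Cantelli's inequality gives $\P(|\X|>m/2)\geq3/7>\delta$, so $N>m/2$. This settles the case $h\leq2$.

If $h>2$, let $T$ attain the maximum, and put $u=\min\{f_{\bK}(T),\ell\}=hk(T)$. Then $f_{\bK}(T)>2k(T)$, so $\tau_1(T)>1$ by Eq.~\eqref{eq:depths}, and $u\geq1$. Also $k(T)\leq\ell/2\leq m/2$. Thus
\[
e^{-2Nk(T)/m}\leq\P(\Y_N\cap T=\emptyset)\leq\P(\X\cap T=\emptyset)+\delta\leq2e^{-u}.
\]
It follows that $2Nk(T)/m\geq u-\log2\geq0.3u$, whence $N\geq mh/7$.
\end{proof}

\section{Results for specific kernels}
\label{sec:examples}

\subsection{The two extremes}

Theorem~\ref{thm:main} identifies the kernels for which the bound of~\cite{BTA} is tight.

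\begin{corollary}
Consider a sequence of kernels with $m\to\infty$. The ratio $N^*(1/m)/(m\log m)$ stays bounded away from $0$ if and only if there are constants $c,c'>0$ such that, for all large $m$, some set $T$ satisfies
\[
\E|\X\cap T|\leq c'\qquad\text{and}\qquad\P(\X\cap T=\emptyset)\leq m^{-c}.
\]
\end{corollary}

\begin{proof}
Let $\ell=\log m$. By Theorem~\ref{thm:main}, the ratio stays away from $0$ if and only if $h/\ell$ does. A set as in the statement gives $h/\ell\geq\min\{c,1\}/c'$. Conversely, suppose that $h\geq\varepsilon\ell>2$, and let $T$ attain the maximum. Then $k(T)\leq1/\varepsilon$. Also $k(T)>1/2$, since otherwise $f_{\bK}(T)\leq2k(T)$. Hence $f_{\bK}(T)\geq\varepsilon\ell/2$.
\end{proof}

At the other extreme, suppose that $k_x\leq1/4$ for all $x$, and $|K_{xy}|\leq\sqrt{k_xk_y}/\ell$ for $x\neq y$. The off-diagonal part of $\bK_T$ then has Frobenius norm at most $k(T)/\ell$. If $k(T)\leq\ell/4$, this gives $\|\bK_T\|\leq1/2$ and $f_{\bK}(T)\leq2k(T)$. Therefore $h\leq4$, and $N^*(\delta)=\O(m\log\ell)$.

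\subsection{Kernels with polynomially growing depth}

The logarithm in Theorem~\ref{thm:main} comes from spending the same intensity at every stage. It disappears when the intensities can be summed geometrically.

\begin{proposition}
\label{prop:remez}
Let $\ell$ be as in Theorem~\ref{thm:main}, and let $a,d\geq1$. Suppose that $\tau_1(T)\leq a\,k(T)^{1/d}$ whenever $1/2\leq k(T)\leq\ell$. Then $N^*(e^{-\ell})\leq C_{a,d}\,m\,\ell^{1/(d+1)}$.
\end{proposition}

\begin{proof}
Consider a stage with parameters $(D,j)$. We show that $\lambda=ck$ is admissible for
\[
c=50a\Big(D^{1/(d+1)}+\min\big\{D,(5\ell/D)^{1/d}\big\}\Big).
\]
Condition (a) is clear. Write $u=k(T)$. If $u\leq1/2$, then (b) and (c) follow from $f_{\bK}(T)\leq2u$. If $u\geq\ell$, then (b) is vacuous and (c) follows from $jD\leq5\ell$.

In between, Eq.~\eqref{eq:depths} gives $f_{\bK}(T)\leq3au^{1+1/d}$. When $cu\leq D$, this is at most $3a(D/c)^{1/d}u\leq cu/10$, which is (b). The sum in (c) is at most $(1+D)u$ by Eq.~\eqref{eq:depths}. It is also at most
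\[
\min\{f_{\bK}(T),\,j\tau_1(T)\}\leq3a\min\{u,j\}\,u^{1/d}\leq3aj^{1/d}u.
\]
Since $j\leq5\ell/D$, condition (c) holds.

The $D_i$ form a geometric progression bounded by $\ell$, so the corresponding values of $c$ sum to $\O_{a,d}(\ell^{1/(d+1)})$. Apply Proposition~\ref{prop:total} with $s_0=390\log\ell$.
\end{proof}

\subsection{Fourier projection DPPs}

Let $m=M^d$. On the torus $[0,1)^d$, let $\bv(x)\in\mathbb C^m$ have entries $e^{2\pi\mathrm i\,\omega\cdot x}$, for $\omega\in\{0,\ldots,M-1\}^d$. The Fourier projection DPP has kernel $\bv(x)^*\bv(y)$. It consists of $m$ points with joint density $|\det(\bv(x_1),\ldots,\bv(x_m))|^2/m!$, and it is used in spatial statistics~\cite{LR} and in Monte Carlo integration~\cite{CMA}. For $d=1$ it is the spectrum of a Haar unitary matrix. Its leverage scores are uniform. Depths and $N^*$ are defined as before, with $k(T)=m|T|$, where $|T|$ is now Lebesgue measure.

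We use two classical results.
\begin{itemize}
\item \emph{Remez inequality}~\cite[Thm.~5.1.2]{BE}. If $g$ is a real trigonometric polynomial of degree at most $M$ on $[0,1)$, and $0<w\leq1/4$, then $|g|\geq e^{-8\pi Mw}\|g\|_\infty$ on a set of measure at least $w$.
\item \emph{Gap probability}~\cite{DIKZ}. For $d=1$, an arc of length $w\leq1/2$ has hole probability $e^{-F}$, where $F=-M^2\log\cos\frac{\pi w}2+\frac14\log(M\sin\frac{\pi w}2)+\O(1)$, uniformly for $Mw$ above an absolute constant. In particular $F\geq(Mw)^2$ when $Mw$ is large.
\end{itemize}

\begin{theorem}
\label{thm:fourier}
For each $d$ there are $c_d,C_d>0$ such that, as $M\to\infty$, the Fourier projection DPP satisfies
\[
N^*(1/m)\leq C_d\,m(\log m)^{1/(d+1)}.
\]
If $N\leq c_d\,m(\log m)^{1/(d+1)}$, then $\P(\X\subseteq\Y_N)\to0$ under any coupling.
\end{theorem}

\begin{proof}
\emph{Depths.} Let $0<|T|\leq4^{-d}/2$, and put $w=(2|T|)^{1/d}$. Let $g$ be the squared modulus of a linear combination of the Fourier modes. Start at a maximum of $g$ and apply the Remez inequality to each coordinate in turn. By Fubini's theorem, $g\geq e^{-8\pi dMw}\|g\|_\infty$ on a set of measure at least $w^d=2|T|$. At least half of this set lies outside $T$, so $\int_{T^c}g\geq e^{-8\pi dMw}\int_Tg$. Hence
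\begin{equation}
\label{eq:fourierdepth}
\tau_1(T)\leq\log2+8\pi d\,(2k(T))^{1/d}.
\end{equation}

\emph{Upper bound.} Split the torus into $n$ equal cubes, and let $\bar\bv$ be the function obtained by averaging $\bv$ on each cube. By Jensen's inequality, $\int_T\bar\bv\bar\bv^*\preceq\int_T\bv\bv^*$ for every union of cubes $T$. So the matrix $\bar\bv(x)^*\bar\bv(y)/n$, indexed by cubes, is a kernel whose depths are at most the continuous ones. Its diagonal is constant, and its trace tends to $m$ as $n\to\infty$. By Eq.~\eqref{eq:fourierdepth}, for large $M$ and $n$, Proposition~\ref{prop:remez} applies to it with $\ell=\log(2m)$ and with $a$ depending only on $d$.

Run the resulting thinning algorithm on the cubes containing the uniform points, and keep the first point of each selected cube. Conditionally on the cubes, these points are independent and uniform in them. Up to a failure probability of $1/(2m)$, we have thus extracted the DPP with kernel $\bar\bv(x)^*\bar\bv(y)$. Its $m$-point configurations have density $|\det(\bar\bv(x_1),\ldots,\bar\bv(x_m))|^2/m!$, which converges uniformly to the target density as $n\to\infty$. For $n$ large enough the total variation distance is below $1/(2m)$, and the bound follows.

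\emph{Lower bound.} Let $t$ be large, with $t\leq M/8$. In dimension one, the depths of an arc of length $t/M$ sum to at least $t^2$. By Eq.~\eqref{eq:depths}, those below $t/3$ contribute at most $t(1+t/3)\leq t^2/2$. By Eq.~\eqref{eq:fourierdepth}, every depth is $\O(t)$. So at least $ct$ depths are at least $t/3$, for an absolute constant $c>0$.

In dimension $d$, the kernel restricted to a cube of side $t/M$ is a tensor power of the kernel restricted to the arc. It therefore has at least $(ct)^d$ depths that are at least $t/3-\log d$. Take $t=C'_d(\log m)^{1/(d+1)}$, with $C'_d$ so large that $\X$ misses such a cube with probability at most $m^{-2}$.

The torus contains $Q=\lfloor M/t\rfloor^d=m^{1-o(1)}$ disjoint cubes of this size, and $\X$ meets all of them with probability at least $1-1/m$. If $N\leq m\log m/(4t^d)$, then $\Y_N$ misses each cube with probability at least $e^{-2Nt^d/m}\geq m^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, $\Y_N$ meets all the cubes with probability at most $m^{1/2}/Q\to0$.
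\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

Many uses of a subsample are \emph{monotone}: extra points never hurt. Examples include the error of a Nystr\"om approximation, the residual in column subset selection, and the worst-case error of a kernel quadrature rule with optimal weights. For such tasks, Theorem~\ref{thm:main} tells us, kernel by kernel, the most that a DPP can save over i.i.d.\ sampling. Call a family of subsets \emph{increasing} if it is closed under taking supersets.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if $N\geq Cmh\log(6\ell/h)$, then every increasing family $\mathcal A$ satisfies $\P(\Y_N\in\mathcal A)\geq\P(\X\in\mathcal A)-\delta$. If $N<mh/7$, this fails for some increasing family.
\end{corollary}

\begin{proof}
The first claim follows from the coupling. For the second, note that the proof of the lower bound only used this inequality for two increasing families: the sets with more than $m/2$ elements, and the sets that meet $T$.
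\end{proof}

The method also applies to proposals other than leverage scores.

\begin{corollary}
Let $\ell\geq\max\{3,\log m\}$. If $\lambda(T)\geq\min\{f_{\bK}(T),\ell\}$ for all $T$, then a Poisson sample of intensity $C\lambda\log\ell$ can be thinned to $DPP(\bK)$ with failure probability at most $e^{-\ell}$, where $C$ is universal. Conversely, if a Poisson sample of intensity $\lambda$ can be so thinned, then $4\lambda+2k$ satisfies these inequalities.
\end{corollary}

\begin{proof}
Singletons give $k\leq\lambda$. As in the proof of Theorem~\ref{thm:main}, the intensity $50\lambda$ is admissible at every stage. Apply Proposition~\ref{prop:total} with $s_0=390\log\ell$, for which $r=\O(\log\ell)$. For the converse, we may assume that $f_{\bK}(T)>2k(T)$. Then $u=\min\{f_{\bK}(T),\ell\}\geq1$ and $e^{-\lambda(T)}\leq2e^{-u}$, so $\lambda(T)\geq0.3u$.
\end{proof}

Theorem~\ref{thm:main} has the same shape as the Kahn--Kalai conjecture, proved by Park and Pham~\cite{PP}: the obvious lower bound on a threshold is right up to a small factor. We have not decided whether our factor $\log(6\ell/h)$ is ever necessary. It is bounded for kernels with approximate strata, and Theorem~\ref{thm:fourier} removes it for Fourier DPPs. The general theorem also assumes $\delta\leq1/m$. For constant $\delta$, the number of deep holes matters as well as their depth, and a characterisation would have to involve families of sets.

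Finally, our results concern the number of independent samples. Alg.~\ref{alg:thin} has large constants and is much slower than the sampler of~\cite{BTA}. It would be useful to know whether a sampler as simple as theirs can be made to use close to $mh$ proposals.

\begin{thebibliography}{99}

\bibitem{ALV} N.~Anari, Y.~P.~Liu and T.-D.~Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. \emph{FOCS}, 2022. arXiv:2204.02570.

\bibitem{BMS} J.~Balogh, R.~Morris and W.~Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28, 2015.

\bibitem{BTA} S.~Barthelm\'e, N.~Tremblay and P.-O.~Amblard. A faster sampler for discrete determinantal point processes. \emph{AISTATS}, 2023. arXiv:2210.17358.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{CMA} J.-F.~Coeurjolly, A.~Mazoyer and P.-O.~Amblard. Monte Carlo integration of non-differentiable functions on $[0,1]^\iota$, $\iota=1,\ldots,d$, using a single determinantal point pattern defined on $[0,1]^d$. \emph{Electron. J. Stat.}, 15, 2021.

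\bibitem{DIKZ} P.~Deift, A.~Its, I.~Krasovsky and X.~Zhou. The Widom--Dyson constant for the gap probability in random matrix theory. \emph{J. Comput. Appl. Math.}, 202, 2007.

\bibitem{Der19} M.~Derezi\'nski. Fast determinantal point processes via distortion-free intermediate sampling. \emph{COLT}, 2019.

\bibitem{DCV} M.~Derezi\'nski, D.~Calandriello and M.~Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. \emph{NeurIPS}, 2019.

\bibitem{DCMW} M.~Derezi\'nski, K.~L.~Clarkson, M.~W.~Mahoney and M.~K.~Warmuth. Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. \emph{COLT}, 2019.

\bibitem{DLM} M.~Derezi\'nski, F.~Liang and M.~W.~Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. \emph{NeurIPS}, 2020.

\bibitem{GY} H.-O.~Georgii and H.~J.~Yoo. Conditional intensity and Gibbsianness of determinantal point processes. \emph{J. Stat. Phys.}, 118, 2005.

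\bibitem{HV} P.~R.~Halmos and H.~E.~Vaughan. The marriage problem. \emph{Amer. J. Math.}, 72, 1950.

\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.}, 3, 2006.

\bibitem{IFF} S.~Iwata, L.~Fleischer and S.~Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{J. ACM}, 48, 2001.

\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.

\bibitem{LGD} C.~Launay, B.~Galerne and A.~Desolneux. Exact sampling of determinantal point processes without eigendecomposition. \emph{J. Appl. Probab.}, 57, 2020. arXiv:1802.08429.

\bibitem{LMR} F.~Lavancier, J.~M{\o}ller and E.~Rubak. Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. B}, 77, 2015.

\bibitem{LR} F.~Lavancier and E.~Rubak. On simulation of continuous determinantal point processes. arXiv:2301.11081, 2023.

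\bibitem{LS} R.~Lyons and J.~E.~Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Math. J.}, 120, 2003.

\bibitem{PP} J.~Park and H.~T.~Pham. A proof of the Kahn--Kalai conjecture. \emph{J. Amer. Math. Soc.}, 37, 2024.

\bibitem{ST} D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Invent. Math.}, 201, 2015.

\end{thebibliography}

\end{document}
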